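# Estimating one well-separated signal below the detection limit: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal of length $L\ge2$ occurs with positive density, at unknown and well-separated positions, in white Gaussian noise of unknown variance. For a generic signal, the first three autocorrelations of the data are known to determine the noise level, the density and the signal. We give a short proof that works for every nonzero signal, with recovery up to a shift if the signal begins or ends with zeros. The noise variance is the smaller root of one explicit quadratic, and the other unknowns follow by division. These formulas yield consistent estimators at every noise level.

## 1 Introduction

This note is about recovering a short signal $x$ from a long, noisy record $y$ that contains many copies of it at unknown positions. The problem, now called multi-target detection, is a simplified model of cryo-electron microscopy and is also related to spike sorting and system identification [1, 2, 3]. The precise setting is given in Section 2.

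When the noise is weak, one can locate the copies and average them. When it is strong, the copies cannot be located. Bendory [1] observed that $x$ can still be estimated if the copies are well separated. His main result is that the first three autocorrelations of $y$ converge, and that for generic $x$ their limits determine the noise level $\sigma$, the number $\beta$ of copies per sample, and $x$ itself [1, (3.4)–(3.6) and Propositions 3.1–3.3]. The strongest version we know is due to Bendory, Boumal, Leeb, Levin and Singer [2, Corollary 5.4], [3, Corollary 4.4]. It requires $L\ge3$, and either that $x$ is generic or that $x$ has nonzero mean and $\beta L>1/4$.

The difficulty is that $\sigma$ and $\beta$ are both unknown. The proof in [1] eliminates $\sigma$ to obtain two quadratic equations for $\beta$, one of which requires expanding $(\sum_i x[i])^3$ over the whole third-order autocorrelation. It then shows that the two equations are generically not proportional. To our knowledge, the later versions follow the same route.

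We solve for $\sigma^2$ instead. One quadratic then suffices, because the separation of the copies forces $\sigma^2$ to be its smaller root. There is no second equation, no independence test and no genericity argument. The result, Theorem 3.3, holds in the well-separated model for every $L\ge2$, every $x\ne0$ and every positive density.

Several ingredients come from earlier work. The ratio formula in Proposition 3.1 is that of [1, Proposition 3.1], and for cumulants it goes back to Giannakis [4]; see also [5]. Summing the second-order autocorrelation is the idea of [1, Proposition 3.2]. Summing the third-order autocorrelation over one shift is used in [3, Proposition 4.5] for a different model, with Poisson positions. Characterizing an unknown variance as a smallest root or eigenvalue is familiar from Gaussian mixtures [6, 7]. Our contribution is the quadratic (3.6) and the sign argument (3.8) that selects its root. Everything we use is proved below.

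## 2 Model

Let $x_1,\dots,x_K\in\mathbb R^L$. For each $N$, the data is

$$y=\sum_{k=1}^K x_k*s_k+\varepsilon\in\mathbb R^N,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\quad\sigma\ge0. \tag{2.1}$$

Here $s_k\in\{0,1\}^{N-L+1}$ marks the starting positions of the $M_k$ copies of $x_k$, and $M_k/N\to\beta_k$ as $N\to\infty$. Vectors are indexed from $0$ and extended by zeros. We treat the $s_k$ as deterministic. Random positions independent of the noise are covered by conditioning.

Throughout, we assume the *separation condition*: any two copies start at least $2L-1$ samples apart. With $M=\sum_kM_k$, this gives $(M-1)(2L-1)\le N$. The total density $\beta=\sum_k\beta_k$ therefore satisfies

$$(2L-1)\beta\le1. \tag{2.2}$$

This is the separation condition of [2, 3], and it is the one behind the density bound in Section 3 of [1]. Section 2 of [1] mentions a spacing of $L$, but at that spacing neighboring copies contribute cross terms and the limit relations of [1] fail.

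We prove the limit relations for every $K$. The recovery results, like the propositions of [1], concern $K=1$, and we then write $x=x_1$. Zeros at the two ends of $x$ cannot be distinguished from the gaps between copies. We therefore write $x^\circ$ for $x$ with its leading and trailing zeros deleted. Under the assumption $x[0]x[L-1]\ne0$ made in [1], we have $x^\circ=x$.

## 3 Autocorrelation analysis

For $x\in\mathbb R^L$ and shifts $0\le\ell,\ell_1,\ell_2\le L-1$, set

$$a_x^1=\sum_i x[i],\qquad a_x^2[\ell]=\sum_i x[i]x[i+\ell],\qquad a_x^3[\ell_1,\ell_2]=\sum_i x[i]x[i+\ell_1]x[i+\ell_2].$$

The data autocorrelations $a_y^1,a_y^2,a_y^3$ are the same sums for $y$, divided by $N$.

We begin with the noiseless inversion, allowing an unknown scale factor.

**Proposition 3.1.** *If $x\neq0$ and $\beta>0$, then $\beta a_x^2$ and $\beta a_x^3$ determine $x^\circ$ and $\beta$.*

*Proof.* Let $p$ and $p+d$ be the first and last nonzero positions of $x$. Then $d$ is the largest shift at which $\beta a_x^2$ is nonzero. Only the index $i=p$ contributes to $a_x^2[d]$ and to $a_x^3[k,d]$. Hence

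$$x^\circ[k]=\frac{\beta a_x^3[k,d]}{\beta a_x^2[d]}\quad(0\le k\le d),\qquad \beta=\frac{\beta a_x^2[0]}{\|x^\circ\|^2}. \tag{3.1}$$

□

The data provides these scaled autocorrelations, apart from terms proportional to $\sigma^2$. Let $\delta[0]=1$ and $\delta[\ell]=0$ for $\ell\ne0$.

**Proposition 3.2.** *In the model of Section 2, $a_y^1$, $a_y^2$ and $a_y^3$ converge almost surely to*

$$\mu_1=\sum_k\beta_ka_{x_k}^1, \tag{3.2}$$

$$\mu_2[\ell]=\sum_k\beta_ka_{x_k}^2[\ell]+\sigma^2\delta[\ell], \tag{3.3}$$

$$\mu_3[\ell_1,\ell_2]=\sum_k\beta_ka_{x_k}^3[\ell_1,\ell_2]+\sigma^2\mu_1\big(\delta[\ell_1]+\delta[\ell_2]+\delta[\ell_1-\ell_2]\big). \tag{3.4}$$

*Proof.* See Appendix A. □

For $K=1$, it therefore remains to find $\sigma^2$. From the limits, form the three numbers

$$\begin{aligned}
A&=\mu_2[0]+2\sum_{\ell=1}^{L-1}\mu_2[\ell],\qquad\qquad B=\mu_2[0]-\mu_2[L-1],\\
T&=\mu_3[0,0]+\sum_{\ell=1}^{L-1}\big(\mu_3[0,\ell]+\mu_3[\ell,\ell]\big)-\sum_{k=0}^{L-1}\mu_3[k,L-1].
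\end{aligned} \tag{3.5}$$

**Theorem 3.3.** *Assume the separation condition, and let $K=1$, $L\ge2$, $x\ne0$ and $\beta>0$. Then the quadratic*

$$P(t)=(A-t)(B-t)-\mu_1\big(T-(2L-1)\mu_1t\big) \tag{3.6}$$

*has two distinct real roots, and $\sigma^2$ is the smaller one. Consequently, $\mu_1,\mu_2,\mu_3$ determine $\sigma$, $\beta$ and $x^\circ$.*

*Proof.* Put $S=\sum_ix[i]$ and $H=\|x\|^2-x[0]x[L-1]$. Since $L\ge2$, we have $H\ge\|x\|^2/2>0$. The definitions give

$$\begin{aligned}
a_x^2[0]+2\sum_{\ell=1}^{L-1}a_x^2[\ell]&=\sum_{i,j}x[i]x[j]=S^2,\\
a_x^3[0,0]+\sum_{\ell=1}^{L-1}\big(a_x^3[0,\ell]+a_x^3[\ell,\ell]\big)&=\sum_{i,j}x[i]^2x[j]=S\|x\|^2,\\
\sum_{k=0}^{L-1}a_x^3[k,L-1]&=S\,x[0]x[L-1].
\end{aligned}$$

By (3.4), the noise term $\sigma^2\mu_1$ enters $T$ with coefficient $3+2(L-1)-2=2L-1$. Therefore

$$\mu_1=\beta S,\qquad A-\sigma^2=\beta S^2,\qquad B-\sigma^2=\beta H,\qquad T-(2L-1)\mu_1\sigma^2=\beta SH. \tag{3.7}$$

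It follows that $P(\sigma^2)=\beta S^2\cdot\beta H-\beta S\cdot\beta SH=0$.

The roots of $P$ add up to $A+B-(2L-1)\mu_1^2$. By (3.7), the other root is thus $\sigma^2+\Delta$, where

$$\Delta=\beta H+\beta S^2\big(1-(2L-1)\beta\big). \tag{3.8}$$

The first term is positive and the second is nonnegative by (2.2). So $\sigma^2$ is the smaller root.

Knowing $\sigma^2$, we subtract the noise terms in (3.3) and (3.4) and apply Proposition 3.1. □

If $\sigma$ is known and $S\neq0$, the first two identities in (3.7) give $\beta=\mu_1^2/(A-\sigma^2)$ from two autocorrelations alone. This is Proposition 3.2 of [1], in the corrected form of [3, Proposition 4.2].

The conditions $x\neq0$ and $\beta>0$ are clearly necessary. The condition $L\ge2$ cannot be dropped either, even for generic signals. For $L=1$ and any $c\ne0$, the triples $(x,\beta,\sigma^2)=(c,1,2c^2)$ and $(2c,\tfrac12,c^2)$ both give $(\mu_1,\mu_2,\mu_3)=(c,3c^2,7c^3)$.

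The proof also gives an estimator.

1. Form $P$ with $a_y^q$ in place of $\mu_q$, and let $\hat\sigma^2$ be the minimum of the real parts of its roots.
2. Subtract the noise terms from $a_y^2$ and $a_y^3$, using $\hat\sigma^2$ and $a_y^1$ in place of $\sigma^2$ and $\mu_1$.
3. Compute $\hat x$ and $\hat\beta$ from (3.1), returning zero if a denominator vanishes.

If $x[0]x[L-1]\ne0$ is assumed, we use $d=L-1$ in the last step. Otherwise, we use the largest $\ell\in\{1,\dots,L-1\}$ with $|a_y^2[\ell]|>N^{-1/8}$, or $0$ if there is none.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, $(\hat\sigma^2,\hat\beta,\hat x)\to(\sigma^2,\beta,x^\circ)$ almost surely. If moreover $x[0]x[L-1]\ne0$ and $d=L-1$ is used, there are constants $C,\eta_0,N_0>0$, independent of $\sigma$, such that for $N\ge N_0$ and $0<\eta\le\eta_0$,*

$$\Pr\Big(|\hat\sigma^2-\sigma^2|+|\hat\beta-M/N|+\|\hat x-x\|>\eta\Big)\le\frac{C(1+\sigma)^6}{N\eta^2}.$$

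*Proof.* See Appendix B. □

Thus the rate $\sigma^6/N$, indicated in [1] for known $M$ and $\sigma$, also holds for such a signal when both are unknown.

## 4 Conclusion

For one nonzero, well-separated signal of length at least two and positive density, identifiability reduces to the identity $S^2\cdot H=S\cdot SH$ and the packing bound (2.2). The identity makes $\sigma^2$ a root of an observable quadratic, and the bound says which root it is.

The constants in Corollary 3.4 depend on the signal, and (3.1) is poorly conditioned when the end entries of $x$ are small. In practice, the formulas may therefore serve best as a starting point for the least-squares fit of [1, 3]. We make no claim about uniqueness for $K>1$.

## A Autocorrelation estimates

We prove Proposition 3.2 by computing the means and then bounding the fluctuations. Constants in this appendix depend only on $L$ and the signals.

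Write $y=u+\varepsilon$. The copies do not overlap, so the entries of $u$ are bounded uniformly in $N$. For $0\le i,j,k<N$,

$$\begin{aligned}
\mathbb E\,y[i]&=u[i],\\
\mathbb E\,y[i]y[j]&=u[i]u[j]+\sigma^2\delta[i-j],\\
\mathbb E\,y[i]y[j]y[k]&=u[i]u[j]u[k]+\sigma^2\big(u[i]\delta[j-k]+u[j]\delta[i-k]+u[k]\delta[i-j]\big).
\end{aligned}$$

By separation, positions in different copies are at least $L$ apart. A product of entries of $u$ whose indices differ by at most $L-1$ therefore vanishes unless all the indices lie in one copy. Summing over positions gives, for $q=1,2,3$,

$$\mathbb E\,a_y^q=\mu_q^{(N)}+O(\sigma^2/N), \tag{A.1}$$

where $\mu_q^{(N)}$ is $\mu_q$ with each $\beta_k$ replaced by $M_k/N$. The error term is present only for $q=3$, where each sum multiplying $\sigma^2$ omits fewer than $L$ entries of $u$ at the ends of the record.

Next, fix $q$ and the shifts, and write $a_y^q-\mathbb E\,a_y^q=\frac1N\sum_{i=0}^{N-1}Z_i$, where $Z_i$ is the centered $i$th product. The variable $Z_i$ depends only on $\varepsilon[i],\dots,\varepsilon[i+L-1]$, and $\mathbb EZ_i^4\le C(1+\sigma)^{4q}$. Within one residue class of $i$ modulo $L$, the $Z_i$ are independent and centered, so their sum has fourth moment at most $3N^2\max_i\mathbb EZ_i^4$. Adding the $L$ classes by Minkowski's inequality yields

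$$\mathbb E\,\big|a_y^q-\mathbb E\,a_y^q\big|^4\le\frac{C'(1+\sigma)^{4q}}{N^2}. \tag{A.2}$$

This bound is summable in $N$. By Markov's inequality and the Borel–Cantelli lemma, $a_y^q-\mathbb E\,a_y^q\to0$ almost surely. Together with (A.1), this proves the proposition. □

## B Proof of Corollary 3.4

We first check that the thresholding rule eventually selects the correct $d$. For $d<\ell\le L-1$, we have $\mathbb E\,a_y^2[\ell]=0$. Hence (A.2) gives $\Pr(|a_y^2[\ell]|>N^{-1/8})=O(N^{-3/2})$, which is summable. If $d\ge1$, then $a_y^2[d]$ has a nonzero limit. So, almost surely, the rule is correct for all large $N$.

With the correct $d$, let $F$ be the map from the three autocorrelations to $(\hat\sigma^2,\hat\beta,\hat x)$. At $(\mu_1,\mu_2,\mu_3)$, the roots of $P$ are real and distinct and the denominators in (3.1) are nonzero. Thus $F$ is smooth near that point. Almost sure convergence follows from Proposition 3.2 and Theorem 3.3.

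For the rate, write $a_x=(a_x^1,a_x^2,a_x^3)$. Let $\tilde a$ be the result of applying step 2 of the estimator to $(a_y^1,a_y^2,a_y^3)$ with the true $\sigma^2$ in place of $\hat\sigma^2$. This subtraction lowers the empirical $A$, $B$ and $T$ by $\sigma^2$, $\sigma^2$ and $(2L-1)a_y^1\sigma^2$, respectively. It therefore turns the empirical $P(t)$ into $P(t+\sigma^2)$, and so

$$F(\tilde a)=(\hat\sigma^2-\sigma^2,\hat\beta,\hat x).$$

By the case $\sigma=0$ of the preceding smoothness statement, $F$ is Lipschitz on a ball around $\beta a_x$. Neither the ball nor the Lipschitz constant depends on $\sigma$. For large $N$, the point $(M/N)a_x$ lies within half the radius of the center, and (3.8) remains positive with $M/N$ in place of $\beta$. The proof of Theorem 3.3 then gives

$$F\big((M/N)a_x\big)=(0,M/N,x).$$

Finally, (A.2) implies $\operatorname{Var}a_y^q=O\big((1+\sigma)^{2q}/N\big)$. Combined with (A.1), this yields

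$$\mathbb E\,\big\|\tilde a-(M/N)a_x\big\|^2=O\big((1+\sigma)^6/N\big).$$

Markov's inequality and the Lipschitz bound give the stated estimate for all sufficiently small $\eta$. □
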